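\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{microtype}
\usepackage{xcolor}
\usepackage{tikz}
\usepackage[colorlinks=true, linkcolor=teal, citecolor=orange!80!black, urlcolor=teal]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\relu}{ReLU}
\newcommand{\R}{\mathbb{R}}

\title{\textbf{The Depth of Thought: Exact Tropical Computation at Finite Temperature in Logarithmic Depth}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We prove that any circuit with $m$ real inputs and $D$ layers of \emph{tropical} (max-plus) gates of unbounded fan-in is computed exactly by a polynomially larger ReLU network with $2D+\lceil\log_2(m+1)\rceil$ hidden layers. The logarithmic cost of a maximum is therefore paid once for the whole circuit. In particular, the depth needed to solve real-weighted path problems on $n$ vertices exactly, by a polynomial-size ReLU network or by a polynomial-width Transformer at any finite inverse temperature $\beta$, is $\Theta(\log n)$. The standard construction uses $\Theta(\log^2 n)$ layers. Every max-plus dynamic program of polynomial length and degree fits into $(1+\varepsilon)\log_2 m+O(1)$ layers with integer weights, and the leading constant is optimal. The limit $\beta\to\infty$ is far more powerful. We exhibit a two-block Transformer whose limit is a Lipschitz function that requires $\Omega(n/\log n)$ layers in every polynomial-size tropical circuit and in every polynomial-width Transformer with finite $\beta$.
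\end{abstract}

\section{Introduction}
The Transformer \cite{Vaswani2017} is often asked to follow chains of dependencies, and the basic algorithm for that task is the Bellman--Ford recurrence \cite{Bellman1958}. In the tropical semiring, where $\oplus$ is the maximum and $\otimes$ is addition, $L$ steps of the recurrence on an $n\times n$ matrix $A$ and a vector $V$ compute
\begin{equation}
\bigl(A^{\otimes L}\otimes V\bigr)_i=\max_{j_1,\dots,j_L}\bigl\{A_{ij_1}+A_{j_1j_2}+\dots+A_{j_{L-1}j_L}+V_{j_L}\bigr\}\,.
\label{eq:bf}
\end{equation}
Guided by Maslov dequantization \cite{Litvinov2007}, Alpay and Senturk \cite{Alpay2026} proposed that $L$ attention layers compute \eqref{eq:bf} as the inverse temperature $\beta$ tends to infinity. This does not hold as stated, because attention in the limit returns the value attached to the best score. With scores $(0,-1)$ and values $(0,2)$ it returns $0$, whereas the tropical product is $1$. Their proposal nevertheless raises two natural questions. How many layers does an ordinary network need in order to carry out a tropical computation exactly? And can the limit of a Transformer always be described by \emph{some} tropical circuit of comparable size and depth?

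Tropical operations can be built into the architecture \cite{Goodfellow2013,Hashemi2025}, and Transformers of logarithmic depth decide connectivity on discrete inputs \cite{Sanford2024,Merrill2025}. On real inputs, the obstacle for ordinary networks is the maximum of many numbers. ReLU networks compute piecewise linear functions \cite{Arora2018,Zhang2018}, and they run dynamic programs by expanding each $k$-fold maximum into a tree of depth $\lceil\log_2k\rceil$ \cite{Arora2018,HertrichSering2023}. For \eqref{eq:bf} with $L=n$, repeated squaring then takes $\Theta(\log^2n)$ layers, the depth that monotone circuits with binary gates need even for connectivity \cite{Karchmer1990}. With integer weights, no network for a single maximum is shallower than the tree \cite{Haase2023}. With rational weights, recent work \cite{Bakaev2026,Ruess2026} has culminated in the theorem that two hidden layers suffice \cite{Brunck2026,Zimmermann2026}, but we know of no constant-depth network of polynomial size. Lower bounds on the width appear in \cite{Safran2026}.

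Our contribution is an answer to both questions. We show that the maxima in a circuit do not have to be computed correctly one at a time. Each can be replaced by a small two-layer network that climbs the convex hull of its arguments (Figure~\ref{fig:hull}). This network never underestimates, and it is exact unless three points are nearly collinear. We run $m+1$ copies of the whole circuit with different horizontal positions for the points. No input in $\R^m$ can defeat them all, so one final minimum removes every error (Figure~\ref{fig:copies}). This gives depth $O(\log n)$ for \eqref{eq:bf} with $L=n$, even with integer weights, and matches the lower bound that follows from parametric shortest paths \cite{Carstensen1983,Mulmuley2001}. For the second question, we show that the answer is no, by an exponential margin, even when the limit is Lipschitz and piecewise linear.

Several ingredients have precedents. The walk along the hull is the parametric simplex method of Gass and Saaty \cite{Gass1955}. Safran, Reichman and Valiant \cite{Safran2024} use two hidden layers with large penalties to compute the maximum of well-separated numbers. Combining copies that fail on different sets goes back to Kolmogorov \cite{Kolmogorov1957} and is used for approximation by ReLU networks in \cite{Lu2021}. Our count of the copies is a dimension argument in the manner of Heintz and Schnorr \cite{Heintz1980}.

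\section{Preliminaries}

\begin{definition}[Tropical Circuits and ReLU Networks]
A \emph{tropical circuit} of \emph{depth} $D$, \emph{size} $s$ and \emph{fan-in} $k$ has $s$ gates arranged in $D$ layers. Each gate computes
\[
a_1\oplus\dots\oplus a_r=\max\{a_1,\dots,a_r\},\qquad 2\le r\le k,
\]
where each \emph{argument} $a_i$ is an affine function of the inputs and of the gates in earlier layers. The outputs are affine functions of the inputs and the gates. Coefficients may be negative, so subtraction and minima are available. The circuit is \emph{integral} if all coefficients other than the constant terms are integers.

A \textbf{ReLU network} is a tropical circuit whose gates all have the form $\relu(a)\coloneqq\max\{0,a\}$. Its depth is its number of hidden layers. Connections that skip layers can be removed using $u=\relu(u)-\relu(-u)$, which preserves depth and integrality and increases the size polynomially.
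\end{definition}

\begin{definition}[Transformers]
A \emph{Transformer} embeds each real input token by an affine map and adds a positional vector. It then applies $D$ \emph{blocks}. Each block adds to the residual stream the output of multi-head softmax attention at inverse temperature $\beta\in(0,\infty)$, and then the output of a tokenwise ReLU network with one hidden layer. The result is an affine function of the last token. The \emph{width} is the largest of the stream dimension, the total head dimension and the number of hidden units. Some tokens may be constants.
\end{definition}

Throughout, to \emph{compute} a function means to equal it exactly. We write $f'(x;w)=\lim_{\varepsilon\downarrow0}(f(x+\varepsilon w)-f(x))/\varepsilon$, and we call $f$ \emph{homogeneous} if $f(cx)=cf(x)$ for all $c\ge0$. The second part of the next lemma extends the standard removal of biases from ReLU networks \cite{Hertrich2023}.

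\begin{lemma}[Transformers and ReLU Networks]\label{lem:transformer}
Fix $\beta\in(0,\infty)$.
\begin{enumerate}
\item[(i)] Suppose a ReLU network has depth $D\ge1$ and size $s$, and its $m$ inputs are divided equally among $n$ tokens. Then a Transformer with $D$ blocks and width $O(m+s)$ computes the same function.
\item[(ii)] Suppose a Transformer with $D$ blocks, $n$ tokens and width $W$ agrees near the origin with a homogeneous function $f$. Then a ReLU network of depth at most $D$ and size at most $DnW$ computes $f$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Call the tokens $x^{(1)},\dots,x^{(n)}$ and use one-hot positional vectors. In the first block, let head $h$ give score $1$ to token $h$ and score $0$ to the others. It returns
\[
\frac{(e^\beta-1)\,x^{(h)}+\sum_ix^{(i)}}{e^\beta+n-1}\,.
\]
These $n$ vectors are an invertible linear function of the input, so the output projection can write all $m$ inputs into empty coordinates of the stream. Set the later attention sublayers to zero. The feed-forward part of block $\ell$ computes layer $\ell$ of the network and writes it into further empty coordinates.

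(ii) For every scalar $u$ that the Transformer computes, consider $u'(0;x)$ as a function of $x$. Attention is differentiable, so by the chain rule it acts on these derivatives as a fixed linear map. The same holds for the affine operations. The derivative of a hidden unit $\relu(u)$ is $u'(0;x)$, $0$ or $\relu(u'(0;x))$, according as $u(0)$ is positive, negative or zero. Hence the derivative of the output is computed by a ReLU network with at most $nW$ gates in each of $D$ layers. By homogeneity, this derivative is $f(x)$.
\end{proof}

The proof of (ii) also allows any other differentiable operation, such as regularized layer normalization. Our lower bounds use the familiar count of linear pieces along a line \cite{Telgarsky2016}. We record that the same count controls derivatives in directions that leave the line.

\begin{lemma}[Circuits Along a Line]\label{lem:line}
Let $f\colon\R^m\to\R$ be computed by a tropical circuit of depth $D$, size $s\ge1$ and fan-in $k$, and let $\tau\mapsto x(\tau)$ be an affine map from $\R$ to $\R^m$. One can remove fewer than $(sk)^D$ points from $\R$ so that, on each remaining open interval, $f(x(\tau))$ is affine and $f'(x(\tau);w)$ is constant for every fixed $w\in\R^m$.
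\end{lemma}

\begin{proof}
Consider an open interval on which the gates of the first $\ell-1$ layers are affine in $\tau$. There, each gate of layer $\ell$ is a maximum of at most $k$ affine functions and has at most $k-1$ breakpoints. Removing these points leaves at most $1+s(k-1)\le sk$ subintervals. After $D$ layers we have at most $(sk)^D$ open intervals on which all gates and arguments are affine.

On such an interval, a gate minus one of its arguments is affine and nonnegative, so it vanishes everywhere or nowhere. The set of maximizing arguments of each gate is therefore constant. The derivative of a gate in direction $w$ is the largest derivative among its maximizing arguments. By induction on the layers, it does not depend on $\tau$.
\end{proof}

\section{Simulation of Tropical Circuits at Finite Temperature}

We begin with a substitute for a single gate. Given arguments $a_1,\dots,a_k$ and positive integers $t$ and $C$, place the points $P_i=(p_i,a_i)$ in the plane, where $p_i\coloneqq i^2+ti$. For $i<j$ and $l\notin\{i,j\}$, put
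\[
v_{ijl}\coloneqq(p_j-p_i)(a_l-a_i)-(p_l-p_i)(a_j-a_i)\,.
\]
This linear form in $a$ is positive when $P_l$ lies above the line $P_iP_j$, zero on it, and negative below it. Define
\begin{equation}
M_{t,C}(a)\coloneqq a_1+\sum_{i<j}\relu\Bigl(a_j-a_i-C\sum_{l\notin\{i,j\}}\relu(v_{ijl})\Bigr)\,.
\label{eq:hull}
\end{equation}
This is an integral ReLU network of depth $2$ with $\binom k2(k-1)\le k^3$ gates. Its errors are governed by the ratios
\[
\rho_{ijl}(t)\coloneqq\frac{p_l-p_i}{p_j-p_i}=\frac{l-i}{j-i}\Bigl(1+\frac{l-j}{i+j+t}\Bigr)\,,
\]
each of which is an injective function of $t>0$.

\begin{lemma}[Climbing the Hull]\label{lem:hull}
For every $a\in\R^k$ we have $M_{t,C}(a)\ge\max_ia_i$. If the inequality is strict, then there are $i<j$ and $l\notin\{i,j\}$ such that
\begin{equation}
a_j>a_i\qquad\text{and}\qquad\Bigl|\frac{a_l-a_i}{a_j-a_i}-\rho_{ijl}(t)\Bigr|<\frac1C\,.
\label{eq:fail}
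\end{equation}
\end{lemma}

\begin{proof}
Call a pair $i<j$ \emph{rising} if the segment $P_iP_j$ is an edge of positive slope of the upper convex hull of the points. The rising edges form a path, possibly empty, from $P_1$ to the leftmost highest point. For a rising pair every $v_{ijl}$ is at most $0$, so its term in \eqref{eq:hull} equals $a_j-a_i$. These terms sum to $\max_ia_i-a_1$. All other terms are nonnegative, which proves the inequality.

If it is strict, some pair $i<j$ that is not rising has a positive term. Then $a_j>a_i$, and $Cv_{ijl}<a_j-a_i$ for all $l$. Some $l\notin\{i,j\}$ has $v_{ijl}\ge0$, since otherwise all other points would lie strictly below the line $P_iP_j$ and the pair would be rising. For this $l$, divide $0\le v_{ijl}<(a_j-a_i)/C$ by $(p_j-p_i)(a_j-a_i)$. Since $p_j-p_i\ge1$, we obtain \eqref{eq:fail}.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.1, >=latex]
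\coordinate (P1) at (0,0.4);
\coordinate (P2) at (1,1.7);
\coordinate (P3) at (2.2,1.3);
\coordinate (P4) at (3.6,2.8);
\coordinate (P5) at (5.2,3.2);
\coordinate (P6) at (7,2.0);
\fill[teal!8] (P1) -- (P2) -- (P4) -- (P5) -- (P6) -- cycle;
\draw[thick, gray] (P5) -- (P6);
\draw[thick, dashed, gray] (P1) -- (P3);
\draw[ultra thick, orange] (P1) -- (P2) -- (P4) -- (P5);
\draw[dotted] (P1) -- (8,0.4);
\draw[dotted] (P5) -- (8,3.2);
\draw[<->] (8,0.4) -- node[right, font=\small] {$\max_i a_i-a_1$} (8,3.2);
\foreach \i in {1,...,6} \fill[teal] (P\i) circle (2pt) node[above, font=\small] {$P_{\i}$};
\end{tikzpicture}
\caption{The rises of the orange hull edges add up to $\max_ia_i-a_1$. The dashed chord is penalized because other points lie above its line. Each chord is tested relative to its own rise, so the arguments need not be well separated.}
\label{fig:hull}
\end{figure}

\begin{theorem}[Exact Simulation of Tropical Circuits]\label{thm:main}
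Let $f\colon\R^m\to\R^q$ be computed by a tropical circuit of depth $D$, size $s$ and fan-in $k$. Then $f$ is computed on all of $\R^m$ by a ReLU network of depth at most
\[
2D+\lceil\log_2(m+1)\rceil
\]
and size at most $(m+1)(sk^3+2q)$. If the circuit is integral, so is the network.
\end{theorem}

\begin{proof}
\emph{Step 1: making the circuit monotone.} We first arrange that every argument has nonnegative coefficients on the gates. Process the layers in order. For a gate $g=\max_ia_i$, let $b$ be the sum of all gates in earlier layers, multiplied by an integer so large that every $a_i+b$ has nonnegative coefficients on those gates. Replace $g$ by the gate $\tilde g=\max_i(a_i+b)$, and substitute $\tilde g-b$ wherever $g$ was used. This preserves $f$, $D$, $s$, $k$ and integrality. Now write $f=f^+-f^-$, where $f^+$ and $f^-$ are affine in the inputs and gates, with nonnegative coefficients on the gates.

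\emph{Step 2: the copies.} For positive integers $t$ and $C$, form a \emph{copy} of the circuit by replacing each gate with the network $M_{t,C}$ of the same arity. The copy is a ReLU network of depth at most $2D$ and size at most $sk^3$. Call its outputs $f^\pm_{t,C}$. By Lemma~\ref{lem:hull}, monotonicity and induction on the layers, each replaced gate is at least the original gate. Hence, coordinatewise,
\begin{equation}
f^\pm_{t,C}(x)\ge f^\pm(x)\qquad\text{for all }x\in\R^m.
\label{eq:over}
\end{equation}
Say that the copy \emph{fails} at $x$ if some replaced gate differs from the original. If it does not fail, equality holds in \eqref{eq:over}.

As a function of $x$, each argument in the original circuit is piecewise affine with finitely many pieces. Let $\Lambda$ be the finite set of affine functions on $\R^m$ that are differences of two such pieces. It does not depend on $t$ or $C$. If a copy fails at $x$, consider a wrong gate in the earliest layer that contains one. Its arguments have their original values. By Lemma~\ref{lem:hull}, there are $\lambda,\mu\in\Lambda$ and a function $\rho$ among the $\rho_{ijl}$ with $i,j,l\le k$ such that
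\begin{equation}
\mu(x)\ne0\qquad\text{and}\qquad\Bigl|\frac{\lambda(x)}{\mu(x)}-\rho(t)\Bigr|<\frac1C\,.
\label{eq:witness}
\end{equation}

\emph{Step 3: $m+1$ copies cannot all fail.} A \emph{pattern} $\pi$ is a sequence of such triples $(\lambda_r,\mu_r,\rho_r)$, for $r=0,\dots,m$, with no $\mu_r$ identically zero. There are finitely many patterns. The $m+1$ rational functions $\lambda_r/\mu_r$ lie in the field $\R(x_1,\dots,x_m)$, which has transcendence degree $m$ over $\R$. So there is a nonzero real polynomial $Q_\pi$ with
\begin{equation}
Q_\pi\Bigl(\frac{\lambda_0(x)}{\mu_0(x)},\dots,\frac{\lambda_m(x)}{\mu_m(x)}\Bigr)=0\qquad\text{whenever all }\mu_r(x)\ne0.
\label{eq:relation}
\end{equation}
Each $\rho_r$ takes infinitely many values, so $Q_\pi(\rho_0(t_0),\dots,\rho_m(t_m))$ is a nonzero rational function of $(t_0,\dots,t_m)$. It has no poles at positive arguments. The product of these functions over all patterns is again nonzero, so we can fix positive integers $t_0,\dots,t_m$ at which none of them vanishes. By continuity, we can then fix an integer $C$ so large that, for every pattern, $Q_\pi$ has no zero in the box
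\[
\bigl\{y\in\R^{m+1}:\ |y_r-\rho_r(t_r)|<1/C\ \text{ for }r=0,\dots,m\bigr\}\,.
\]
Suppose that the copies with parameters $(t_0,C),\dots,(t_m,C)$ all fail at the same $x$. By \eqref{eq:witness}, there is a pattern for which the point $(\lambda_r(x)/\mu_r(x))_r$ lies in this box. That contradicts \eqref{eq:relation}.

\emph{Step 4: one minimum.} At every $x$, all the copies satisfy \eqref{eq:over} and at least one does so with equality. Therefore
\[
f(x)=\min_{0\le r\le m}f^+_{t_r,C}(x)-\min_{0\le r\le m}f^-_{t_r,C}(x)\,,
\]
with the minima taken coordinatewise. Using $\min\{u,v\}=u-\relu(u-v)$, each of these $2q$ minima takes $m$ gates in $\lceil\log_2(m+1)\rceil$ layers. This gives the stated depth and size, and every coefficient we introduced is an integer.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex]
\tikzset{cp/.style={draw=teal, thick, rounded corners, fill=teal!6, minimum width=4.6cm, minimum height=7mm, font=\small}}
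\node[circle, draw=teal, thick] (x) at (0,0) {$x$};
\node[cp] (c0) at (4,1.2) {copy $t_0$: too large};
\node[cp, draw=orange, fill=orange!10] (c1) at (4,0.25) {copy $t_1$: exact};
\node at (4,-0.4) {$\vdots$};
\node[cp] (c2) at (4,-1.25) {copy $t_m$: too large};
\node[circle, draw=teal, thick] (mn) at (8,0) {$\min$};
\foreach \nm in {c0,c1,c2} {\draw[->, gray] (x) -- (\nm.west); \draw[->, gray] (\nm.east) -- (mn);}
\draw[->, thick] (mn) -- (9.3,0) node[right] {$f^{\pm}(x)$};
\end{tikzpicture}
\caption{The network of Theorem~\ref{thm:main}. Each copy runs the entire circuit in $2D$ layers without correcting its errors. Which copy is exact depends on the input, but there is always one.}
\label{fig:copies}
\end{figure}

\begin{remark}[Explicit Small Weights]\label{rem:explicit}
Step~3 can be made explicit by using more copies. Take $N=sk^3$, $C=4(N+2k)^2$ and $t=1,\dots,N$. For $t\ne t'$ in this range,
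\[
|\rho_{ijl}(t)-\rho_{ijl}(t')|=\frac{|l-i|\,|l-j|}{j-i}\cdot\frac{|t-t'|}{(i+j+t)(i+j+t')}\ge\frac{1}{2(N+2k)^2}=\frac2C\,,
\]
because $j-i\le|l-i|+|l-j|\le2|l-i|\,|l-j|$. So for a fixed input, a fixed gate and a fixed triple $(i,j,l)$, the original arguments satisfy \eqref{eq:fail} for at most one $t$. There are fewer than $N$ choices of gate and triple, so some copy does not fail. The resulting network has depth at most $2D+\lceil\log_2N\rceil$ and size at most $N(N+2q)$, and the coefficients in \eqref{eq:hull} are polynomially bounded integers.
\end{remark}

\begin{corollary}[The Depth of Bellman--Ford]\label{cor:bf}
Let $n\ge2$ and $L\ge1$, and let $F(A,V)=A^{\otimes L}\otimes V$ for $A\in\R^{n\times n}$ and $V\in\R^n$. Let token $i$ hold $V_i$ and the $i$-th row of $A$.
\begin{enumerate}
\item[(i)] An integral ReLU network of size $O(n^7\log(2L))$ and depth $2\log_2(nL)+O(1)$ computes $F$. For every $\beta\in(0,\infty)$, so does a Transformer with these bounds on its width and number of blocks.
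\item[(ii)] For $L=n$, every polynomial-size ReLU network computing $F$ has depth $\Omega(\log n)$, and every polynomial-width Transformer computing $F$ has $\Omega(\log n)$ blocks.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) For $r=1,\dots,\lfloor\log_2L\rfloor$, compute $A^{\otimes2^r}$ in layer $r$ by squaring. Start a running vector at $V$. For $r\ge0$, multiply it by $A^{\otimes2^r}$ in layer $r+1$ if bit $r$ of $L$ is set. This is an integral tropical circuit with $n^2+n$ inputs, depth $\lfloor\log_2L\rfloor+1$, size $O(n^2\log(2L))$ and fan-in $n$. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:transformer}(i).

(ii) We follow the route of Mulmuley and Shah \cite{Mulmuley2001} and use a theorem of Carstensen \cite{Carstensen1983}, which is also proved in \cite{Mulmuley2001}. It gives a directed acyclic graph on $n$ vertices, with edge costs affine in a parameter $\tau$, in which the minimum cost of a path from a source to a target has $n^{\Omega(\log n)}$ breakpoints as a function of $\tau$.

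Let $A_{ij}(\tau)$ be minus the cost of the edge $j\to i$. At the source, set the diagonal entry of $A$ and the entry of $V$ to $0$. Set all remaining entries to $-K$. On a bounded open interval containing the breakpoints, and for $K$ large, the target coordinate of $F(A(\tau),V)$ is minus the minimum cost. By Lemma~\ref{lem:line}, a ReLU network of size $s$ and depth $D$ for $F$ satisfies $(2s)^D\ge n^{\Omega(\log n)}$. Since $F$ is homogeneous, Lemma~\ref{lem:transformer}(ii) transfers the bound to Transformers.
\end{proof}

The upper bound extends to general dynamic programming. By a \emph{max-plus program} we mean a straight-line program that applies binary $\oplus$ and $\otimes$ to inputs and real constants. Its \emph{degree} is defined by giving inputs and constants degree $1$, taking the larger degree at $\oplus$, and adding degrees at $\otimes$. Viterbi decoding, sequence alignment and weighted context-free parsing all have programs of polynomial length and degree.

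\begin{corollary}[Dynamic Programs in Optimal Depth]\label{cor:dp}
Fix $c,\varepsilon>0$. Every max-plus program with $m\ge2$ inputs, and with length and degree at most $m^c$, is computed by an integral ReLU network of size $m^{O(1)}$ and depth at most $(1+\varepsilon)\log_2m+O(1)$. The implied constants depend only on $c$ and $\varepsilon$.
\end{corollary}

\begin{proof}
We use the depth reduction of Valiant, Skyum, Berkowitz and Rackoff \cite{Valiant1983}, which holds over every commutative semiring \cite{Allender1998}. It converts a program of length and degree $m^{O(1)}$ into an equivalent circuit of size $m^{O(1)}$ and depth $O(\log m)$, with binary products and sums of unbounded fan-in. Delete any gates equal to $-\infty$, and regard a product $u\otimes v$ as the gate $\max\{u+v,u+v\}$. For some constant $c'$, we obtain a tropical circuit of depth at most $c'\log_2m$, with size and fan-in at most $S=m^{c'}$, in which each argument is a sum of at most two inputs, constants or gates.

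Split the layers into consecutive groups of $b=\lceil2c'/\varepsilon\rceil$. By distributivity and induction on $r$, a gate in the $r$-th layer of a group is a maximum of at most $S^{2^r-1}$ sums of inputs, constants and gates from earlier groups. Each group thus becomes a single layer of polynomial fan-in. The new circuit is integral and has depth at most $\frac\varepsilon2\log_2m+1$. Apply Theorem~\ref{thm:main}.
\end{proof}

Haase, Hertrich and Loho \cite{Haase2023} proved that an integral ReLU network of any size needs $\lceil\log_2(m+1)\rceil$ hidden layers to compute $\max\{0,x_1,\dots,x_m\}$. Hence $1+\varepsilon$ in Corollary~\ref{cor:dp} cannot be replaced by a constant below $1$. For the same reason, the additive term in Theorem~\ref{thm:main} is optimal for integral networks up to two layers.

\section{Separation of Hard Attention from Tropical Circuits}

We now turn to the limit $\beta\to\infty$, in which each head averages the values of the tokens with the highest score. Such a limit can be discontinuous, and then it is trivially not a tropical circuit. We show that continuity is not the only obstruction. For $x,z\in\R^n$, let $I(z)=\{i:z_i\ge0\}$ and define
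\[
H_n(x,z)\coloneqq\relu\Biggl(\min_i|z_i|-\frac{\bigl|\sum_{i\in I(z)}x_i\bigr|}{1+|I(z)|}\Biggr)\,.
\]
While $z$ stays in an open orthant, $I(z)$ is fixed, and the formula is piecewise linear and $1$-Lipschitz for the norm $\|x\|_\infty+\|z\|_\infty$. Since $0\le H_n\le\min_i|z_i|$, these pieces join continuously. So $H_n$ is a homogeneous, piecewise linear, $1$-Lipschitz function on $\R^{2n}$.

\begin{theorem}[The Hard Limit Is Not a Shallow Tropical Circuit]\label{thm:sep}
There is a Transformer with two blocks and constant width, whose weights do not depend on $n$, that converges pointwise to $H_n$ on $[-1,1]^{2n}$ as $\beta\to\infty$. On the other hand, every tropical circuit of depth $D$, size $s$ and fan-in $k$ that computes $H_n$ on this cube satisfies
\[
(sk)^D>2^{n-1}\,.
\]
In particular, polynomial size and fan-in force depth $\Omega(n/\log n)$. A Transformer with finite $\beta$, polynomial width and polynomially many tokens likewise needs $\Omega(n/\log n)$ blocks.
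\end{theorem}

\begin{proof}
Use the tokens $(x_i,z_i)$ for $1\le i\le n$, and a constant token $(x_0,z_0)=(0,1)$. The first block computes $\relu(-z_i)$ and $|z_i|$ at each token. The second block has two heads with constant queries. One has scores $-\relu(-z_i)$ and values $x_i$. Its maximal score is attained exactly on $\{0\}\cup I(z)$, so its output tends to $u=\sum_{i\in I(z)}x_i/(1+|I(z)|)$. The other has scores $-|z_i|$ and values $|z_i|$, and on the cube its output tends to $v=\min_{i\ge1}|z_i|$. The feed-forward part computes
\[
\relu(u+v)-2\relu(u)+\relu(u-v)\,,
\]
which equals $\relu(v-|u|)=H_n(x,z)$ because $v\ge0$.

For the lower bound, suppose a tropical circuit computes $H_n$ on the cube. At each gate keep only the arguments that are maximal at the origin, repeating one if necessary, and delete all constant terms. The new circuit computes the directional derivative at the origin, so by homogeneity it computes $H_n$ on all of $\R^{2n}$. Apply Lemma~\ref{lem:line} to the line
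\[
\tau\mapsto(x(\tau),0),\qquad x(\tau)=(-\tau,1,2,4,\dots,2^{n-2})\,.
\]
Fix an integer $0\le\tau_0<2^{n-1}$. Its binary expansion gives a set $I\ni1$ with $\sum_{i\in I}x_i(\tau)=\tau_0-\tau$. Let $z_i=1$ for $i\in I$ and $z_i=-1$ otherwise. For $\varepsilon\ge0$,
\[
H_n(x(\tau),\varepsilon z)=\relu\Bigl(\varepsilon-\frac{|\tau_0-\tau|}{1+|I|}\Bigr)\,.
\]
Thus the derivative of $H_n$ at $(x(\tau),0)$ in direction $(0,z)$ is $1$ for $\tau=\tau_0$ and $0$ for every other $\tau$. It is not constant on any open interval containing $\tau_0$, so $\tau_0$ is one of the removed points. There are $2^{n-1}$ choices of $\tau_0$, which gives $(sk)^D>2^{n-1}$. The statement about Transformers follows from Lemma~\ref{lem:transformer}(ii).
\end{proof}

\section{Discussion}
Our results place the correspondence proposed in \cite{Alpay2026} at finite temperature. For homogeneous functions, polynomial size and depth at least logarithmic, Theorem~\ref{thm:main} and Lemma~\ref{lem:transformer} show that three models agree up to a constant factor in depth: tropical circuits of unbounded fan-in, ReLU networks, and Transformers with finite $\beta$. In this range, built-in max-plus layers \cite{Goodfellow2013,Hashemi2025} save at most a constant factor in depth. A best chain of $n$ hops can be evaluated exactly in $\Theta(\log n)$ blocks, so a long chain of thought need not be traversed one hop per layer.

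Geometrically, the two theorems concern the same limitation. A continuous network cannot let an arbitrarily small comparison switch a large value. The hull walk avoids the need to do so, because it tests each edge at the scale of that edge's contribution. Hard attention has no such limitation. The function $H_n$ is identically zero on the line used in Theorem~\ref{thm:sep}, yet any tropical circuit for it must cross exponentially many internal decision boundaries along that line. This complements simulations of hard attention by softmax that rely on a gap between scores \cite{Yang2024}.

These statements concern exact representation on real inputs. They do not address training or rounding error, and Theorem~\ref{thm:sep} does not rule out approximation. Our Transformers do their work in wide feed-forward layers, and we have not optimized the polynomial overhead. We also leave open whether a single maximum has an exact ReLU network of constant depth and polynomial size. Step~4 of the proof of Theorem~\ref{thm:main} is the only place where such a network would help, and by Corollary~\ref{cor:bf}(ii) it could not improve the order of the depth for paths.

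\begin{thebibliography}{99}

\bibitem{Vaswani2017}
Ashish Vaswani, Noam Shazeer, Niki Parmar, Jakob Uszkoreit, Llion Jones, Aidan~N. Gomez, {\L}ukasz Kaiser, and Illia Polosukhin.
Attention is all you need.
In \emph{Proc. of NIPS}, 2017.

\bibitem{Bellman1958}
Richard Bellman.
On a routing problem.
\emph{Quarterly of Applied Mathematics}, 16(1):87--90, 1958.

\bibitem{Litvinov2007}
Grigori~L. Litvinov.
The Maslov dequantization, idempotent and tropical mathematics: a brief introduction.
\emph{Journal of Mathematical Sciences}, 140(3):426--444, 2007.

\bibitem{Alpay2026}
Faruk Alpay and Bilge Senturk.
The geometry of thought: Disclosing the Transformer as a tropical polynomial circuit.
\emph{arXiv:2601.09775}, 2026.

\bibitem{Goodfellow2013}
Ian Goodfellow, David Warde-Farley, Mehdi Mirza, Aaron Courville, and Yoshua Bengio.
Maxout networks.
In \emph{Proc. of ICML}, 2013.

\bibitem{Hashemi2025}
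Baran Hashemi, Kurt Pasque, Chris Teska, and Ruriko Yoshida.
Tropical attention: Neural algorithmic reasoning for combinatorial algorithms.
\emph{arXiv:2505.17190}, 2025.

\bibitem{Sanford2024}
Clayton Sanford et al.
Understanding transformer reasoning capabilities via graph algorithms.
In \emph{Proc. of NeurIPS}, 2024.

\bibitem{Merrill2025}
William Merrill and Ashish Sabharwal.
A little depth goes a long way: The expressive power of log-depth transformers.
\emph{arXiv:2503.03961}, 2025.

\bibitem{Arora2018}
Raman Arora, Amitabh Basu, Poorya Mianjy, and Anirbit Mukherjee.
Understanding deep neural networks with rectified linear units.
In \emph{Proc. of ICLR}, 2018.

\bibitem{Zhang2018}
Liwen Zhang, Gregory Naitzat, and Lek-Heng Lim.
Tropical geometry of deep neural networks.
In \emph{Proc. of ICML}, 2018.

\bibitem{HertrichSering2023}
Christoph Hertrich and Leon Sering.
ReLU neural networks of polynomial size for exact maximum flow computation.
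In \emph{Proc. of IPCO}, 2023.

\bibitem{Karchmer1990}
Mauricio Karchmer and Avi Wigderson.
Monotone circuits for connectivity require super-logarithmic depth.
\emph{SIAM Journal on Discrete Mathematics}, 3(2):255--265, 1990.

\bibitem{Haase2023}
Christian Haase, Christoph Hertrich, and Georg Loho.
Lower bounds on the depth of integral ReLU neural networks via lattice polytopes.
In \emph{Proc. of ICLR}, 2023.

\bibitem{Bakaev2026}
Egor Bakaev, Florestan Brunck, Christoph Hertrich, Jack Stade, and Amir Yehudayoff.
Better neural network expressivity: Subdividing the simplex.
In \emph{Proc. of STOC}, 2026.

\bibitem{Ruess2026}
Kilian Rue{\ss} et al.
Shallower ReLU network representations via exact linear algebra.
\emph{arXiv:2607.21651}, 2026.

\bibitem{Brunck2026}
Florestan Brunck, Christoph Hertrich, Kilian Rue{\ss}, Jack Stade, and Amir Yehudayoff.
Two ReLU layers is all you need.
\emph{arXiv:2610.28587}, 2026.

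\bibitem{Zimmermann2026}
Jakob~Paul Zimmermann.
Two hidden layers suffice: The caterpillar net.
\emph{arXiv:2610.26795}, 2026.

\bibitem{Safran2026}
Itay Safran.
A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory.
\emph{arXiv:2601.01417}, 2026.

\bibitem{Carstensen1983}
Patricia~J. Carstensen.
\emph{The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}.
PhD thesis, University of Michigan, 1983.

\bibitem{Mulmuley2001}
Ketan Mulmuley and Pradyut Shah.
A lower bound for the shortest path problem.
\emph{Journal of Computer and System Sciences}, 63(2):253--267, 2001.

\bibitem{Gass1955}
Saul Gass and Thomas Saaty.
The computational algorithm for the parametric objective function.
\emph{Naval Research Logistics Quarterly}, 2:39--45, 1955.

\bibitem{Safran2024}
Itay Safran, Daniel Reichman, and Paul Valiant.
How many neurons does it take to approximate the maximum?
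In \emph{Proc. of SODA}, 2024.

\bibitem{Kolmogorov1957}
Andrey~N. Kolmogorov.
On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition.
\emph{Doklady Akademii Nauk SSSR}, 114:953--956, 1957.

\bibitem{Lu2021}
Jianfeng Lu, Zuowei Shen, Haizhao Yang, and Shijun Zhang.
Deep network approximation for smooth functions.
\emph{SIAM Journal on Mathematical Analysis}, 53(5):5465--5506, 2021.

\bibitem{Heintz1980}
Joos Heintz and Claus-Peter Schnorr.
Testing polynomials which are easy to compute.
In \emph{Proc. of STOC}, 1980.

\bibitem{Hertrich2023}
Christoph Hertrich, Amitabh Basu, Marco Di~Summa, and Martin Skutella.
Towards lower bounds on the depth of ReLU neural networks.
\emph{SIAM Journal on Discrete Mathematics}, 37(2):997--1029, 2023.

\bibitem{Telgarsky2016}
Matus Telgarsky.
Benefits of depth in neural networks.
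In \emph{Proc. of COLT}, 2016.

\bibitem{Valiant1983}
Leslie~G. Valiant, Sven Skyum, Stuart Berkowitz, and Charles Rackoff.
Fast parallel computation of polynomials using few processors.
\emph{SIAM Journal on Computing}, 12(4):641--644, 1983.

\bibitem{Allender1998}
Eric Allender, Jia Jiao, Meena Mahajan, and V.~Vinay.
Non-commutative arithmetic circuits: Depth reduction and size lower bounds.
\emph{Theoretical Computer Science}, 209:47--86, 1998.

\bibitem{Yang2024}
Andy Yang, Lena Strobl, David Chiang, and Dana Angluin.
Simulating hard attention using soft attention.
\emph{arXiv:2412.09925}, 2024.

\end{thebibliography}

\end{document}
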